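\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Divergence and the Sharp Smoothness Threshold of Second-Order Consensus ALADIN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order Consensus ALADIN (C-ALADIN) keeps one BFGS matrix per agent and takes full steps. It has been stated to converge locally whenever the local costs are twice continuously differentiable with positive definite Hessians at the solution. This paper shows that the statement is false and determines, up to a constant factor, how much smoothness is missing. The critical modulus of continuity of the Hessians is $\omega(r)=(\ln\ln(1/r))^{1/2}(\ln(1/r))^{-1/4}$. If the Hessians approach their positive definite values at the solution within a small enough multiple of $\omega$, the method converges locally and R-superlinearly. Conversely, for every penalty parameter, at least two agents and at least two variables, we construct strongly convex costs whose Hessians have a larger multiple of $\omega$ as modulus, and for which the method diverges from initial data arbitrarily close to the primal-dual solution. The construction also gives divergence on infinitely differentiable, strongly convex costs at every condition number above one. Hence the global guarantee known for constant Hessian approximations does not extend to the BFGS variant, however well conditioned the costs are.
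\end{abstract}

\section{Introduction}

In distributed consensus optimization, agents with private costs must agree on a common decision. Communication is usually the scarce resource, so it is attractive to learn curvature from messages that are exchanged anyway.

Consensus ALADIN (C-ALADIN) \cite{DWJR,DW} does this within the Augmented Lagrangian based Alternating Direction Inexact Newton (ALADIN) framework \cite{HFD}. Each agent solves a proximal subproblem and uploads one vector. The coordinator recovers the agent's gradient, updates a Broyden-Fletcher-Goldfarb-Shanno (BFGS) matrix for that agent, and solves a consensus quadratic program (QP). This paper asks how far the convergence theory of this second-order method can be taken.

\subsection{Literature Review}

Two kinds of guarantee are available in \cite{DWJR,DW}. With constant Hessian approximations, C-ALADIN converges globally on smooth strongly convex problems at any condition number. With BFGS updates, \cite[Theorem~1]{DWJR} asserts local convergence for twice continuously differentiable costs with positive definite Hessians at the solution. Its proof, given in \cite[Theorem~3]{DW}, takes the BFGS matrices to stay close to the true Hessians, but does not derive this from the update. The later work \cite{CAPTAIN} notes that no global theory exists when the matrices change at every iteration. It obtains global convergence from a rule that permits only finitely many updates.

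The classical local theory of BFGS \cite{BDM} and of partitioned BFGS \cite{GT} rests on bounded deterioration and uses Lipschitz or H\"older continuous Hessians. Byrd and Nocedal \cite{BN} introduced a trace and log-determinant potential. With it, Griewank \cite{Griewank} proved R-superlinear convergence of a partitioned BFGS method with line search, for uniformly convex elements whose gradients are strictly differentiable at the minimizer. Rodomanov and Nesterov \cite{RN} combined such potentials with the arithmetic-geometric mean inequality to obtain explicit rates. Our convergence proof uses both ideas.

On the negative side, the examples of \cite{Dai,Masc} for BFGS with line search are non-convex. Recent strongly convex examples show that the DFP method can fail globally \cite{DFP} and that BFGS can have Q-order one \cite{Qorder}. As in those works, we first design the iterates and then fit a function to them, using disjoint bumps added to a quadratic as in \cite{DFP}. None of these examples has a proximal step or several interacting matrices, and our mechanism uses both.

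Two questions therefore remain for second-order C-ALADIN: (i) which smoothness makes it locally convergent, and (ii) whether good conditioning makes it globally convergent.

\subsection{Main Contributions}

We answer both questions. Let $\omega$ be the modulus in the abstract.

\noindent\textbullet\ \textbf{Local convergence below the threshold.}
Suppose that the local Hessians are positive definite at the solution and deviate from these values by at most a small multiple of $\omega$. Then the primal-dual error decays like $k^{-k/5}$ from all sufficiently close initial data (Theorem~\ref{th:conv}). The initial BFGS matrices need not be accurate.

\noindent\textbullet\ \textbf{Failure of local convergence above the threshold.}
Fix any penalty, $N\ge2$ agents and $n\ge2$ variables. There is a single strongly convex problem, with Hessian modulus a constant multiple of $\omega$, on which the iterates tend to infinity from initial data arbitrarily close to the solution (Theorem~\ref{th:div}). This refutes \cite[Theorem~1]{DWJR} as stated, and it matches Theorem~\ref{th:conv} up to a constant factor.

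\noindent\textbullet\ \textbf{No global guarantee at any condition number above one.}
For every penalty, $N\ge2$, $n\ge2$ and $L>\mu>0$, the method diverges on some $C^\infty$ costs that are $\mu$-strongly convex and $L$-smooth (Theorem~\ref{th:global}). So some safeguard, such as that of \cite{CAPTAIN}, is necessary.

The mechanism is as follows. Hessian variations of size $\eps$ let the agents approach the solution while the logarithms of the determinants of their matrices fall by about $\eps^2$ per iteration. Once the determinants are of order $e^{-P}$, the agents align their near-null vectors. The consensus QP then throws them outward by a factor of about $e^{P}$, while the determinants recover by only a constant factor. Thus $k$ iterations of preparation can pay for a growth of about $\exp(k^2\eps^4)$. Balancing this against the contraction $\eps^k$ suffered meanwhile gives $\omega$.

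\textbf{Paper Organization.}
Section~\ref{sec:not} fixes notation and Section~\ref{sec:prob} recalls the problem and the algorithm. Section~\ref{sec:main} states the results. Section~\ref{sec:con} develops the building blocks of the counterexample, and Section~\ref{sec:end} concludes. The appendices prove the theorems.

\section{Notation and Preliminaries}\label{sec:not}

\textbf{Notation.}
Norms are Euclidean for vectors and spectral for matrices. The superscript $[k]$ is an iteration index. We write $u\asymp v$ if $|u|/|v|$ is bounded above and below by positive constants. The letter $C$ denotes constants that may change from line to line.

\textbf{BFGS Update.}
For $B\succ0$ and $y^\top s>0$, let
\[
\mathcal B(B,s,y)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}.
\]
The matrix $B^+=\mathcal B(B,s,y)$ is positive definite, does not change when $(s,y)$ is multiplied by a nonzero scalar, and satisfies
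\begin{equation}\label{eq:bfgs}
B^+s=y,\qquad \det B^+=\frac{y^\top s}{s^\top Bs}\det B .
\end{equation}
If $s=0$, the matrix is left unchanged.

\textbf{Critical Modulus.}
For $0<r\le r_0=\exp(-e^2)$, define
\begin{equation}\label{eq:omega}
\omega(r)=\frac{(\ln\ln(1/r))^{1/2}}{(\ln(1/r))^{1/4}} .
\end{equation}
Set $\omega(0)=0$ and $\omega(r)=\omega(r_0)$ for $r>r_0$. Then $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing.

\section{Problem Formulation}\label{sec:prob}

We consider $N$ agents with costs $f_i:\mathbb R^n\to\mathbb R$ and the problem
\begin{equation}\label{eq:P}
\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i=z .
\end{equation}
Second-order C-ALADIN \cite[Algorithm~1]{DWJR} has a penalty $\rho>0$. It starts from $x_i^{[0]},z^{[0]},\lambda_i^{[0]}$ and $B_i^{[0]}=\rho I$. Write $g_i^{[k]}=\nabla f_i(x_i^{[k]})$, $s_i^{[k]}=x_i^{[k+1]}-x_i^{[k]}$ and $y_i^{[k]}=g_i^{[k+1]}-g_i^{[k]}$. For $k\ge0$, the iteration is
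\begin{subequations}\label{eq:alg}\small
\begin{align}
x_i^{[k+1]}&=\arg\min_{x} f_i(x)+(\lambda_i^{[k]})^\top x+\tfrac\rho2\|x-z^{[k]}\|^2,\label{eq:nlp}\\
B_i^{[k+1]}&=\mathcal B\big(B_i^{[k]},s_i^{[k]},y_i^{[k]}\big),\\
z^{[k+1]}&=\Big(\sum_i B_i^{[k+1]}\Big)^{-1}\sum_i\big(B_i^{[k+1]}x_i^{[k+1]}-g_i^{[k+1]}\big),\label{eq:z}\\
\lambda_i^{[k+1]}&=B_i^{[k+1]}\big(x_i^{[k+1]}-z^{[k+1]}\big)-g_i^{[k+1]}.\label{eq:lam}
\end{align}
\end{subequations}
The points $x_i^{[0]}$ enter only through the first BFGS update.

\subsection*{Operational Assumption}

We work under the local hypothesis of \cite{DWJR}.

\begin{assumption}[Second-Order Condition]\label{ass}
Each $f_i$ is twice continuously differentiable, and a point $z^*$ satisfies $\sum_i\nabla f_i(z^*)=0$ and $A_i:=\nabla^2f_i(z^*)\succ0$ for all $i$.
\end{assumption}

For non-convex costs, the minimum in \eqref{eq:nlp} is taken over a fixed closed ball around $z^*$ on which all Hessians are positive definite. Our counterexamples are strongly convex, and for them the minimum is over $\mathbb R^n$. With $\lambda_i^*=-\nabla f_i(z^*)$, we measure the error and the smoothness by
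\begin{align*}
\mathcal E^{[k]}&=\|z^{[k]}-z^*\|+\max_i\big(\|x_i^{[k]}-z^*\|+\|\lambda_i^{[k]}-\lambda_i^*\|\big),\\
\Gamma&=\limsup_{x\to z^*}\ \max_i\frac{\|\nabla^2f_i(x)-A_i\|}{\omega(\|x-z^*\|)} .
\end{align*}
We say that a trajectory of \eqref{eq:alg} \emph{diverges} if all steps $s_i^{[k]}$ are nonzero, every $\|x_i^{[k]}\|$ tends to infinity at least geometrically, and $z^{[k]}$ is unbounded.

\section{Convergence Analysis}\label{sec:main}

\subsection{Local Convergence Analysis}

We begin with the positive result, which allows non-convex costs and different Hessians $A_i$.

\begin{theorem}[Local Convergence of \eqref{eq:alg}]\label{th:conv}
Let Assumption~\ref{ass} hold. There is $\Gamma_0>0$, depending only on $\rho$ and $A_1,\dots,A_N$, with the following property. If $\Gamma<\Gamma_0$, then there are $\delta_0,C>0$ such that, whenever $\mathcal E^{[0]}\le\delta_0$, iteration \eqref{eq:alg} is well defined and
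\[
\mathcal E^{[k]}\le C\,\mathcal E^{[0]}\,k^{-k/5},\qquad k\ge1 .
\]
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:conv}.\hfill$\blacksquare$

The next theorem shows that the condition on $\Gamma$ can be weakened by at most a constant factor.

\begin{theorem}[Failure of Local Convergence]\label{th:div}
Let $N\ge2$, $n\ge2$ and $\rho>0$, and let $A\succ0$ not be a multiple of $I$. There is $\Gamma_1$, depending only on $A$ and $\rho$, such that for every $\eta>0$ there are strongly convex costs $f_i\in C^2(\mathbb R^n)$ with the following properties.
\begin{enumerate}
\item $\nabla f_i(0)=0$, $\nabla^2f_i(0)=A$, and $\|\nabla^2f_i(x)-A\|\le\eta$ for all $x$. In particular, $z^*=0$ and $\lambda_i^*=0$.
\item $\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le\Gamma_1\,\omega(\|x-x'\|)$ for all $x,x'$. In particular, $\Gamma\le\Gamma_1$.
\item For every $\delta>0$ there are initial data with $\mathcal E^{[0]}\le\delta$ and $\lambda_i^{[0]}=\lambda_i^*$ from which \eqref{eq:alg} diverges.
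\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:div}.\hfill$\blacksquare$

The costs in Theorem~\ref{th:div} do not depend on $\delta$. Thus no neighborhood of the solution is a region of convergence. Comparing powers of the logarithm with \eqref{eq:omega} gives the following consequence.

\begin{corollary}[Logarithmic Moduli]
Let $N\ge2$, $n\ge2$, $\rho>0$ and $\alpha>0$. Assumption~\ref{ass} and the bound $\|\nabla^2f_i(x)-A_i\|=O\big((\ln(1/\|x-z^*\|))^{-\alpha}\big)$ guarantee local convergence of \eqref{eq:alg} if and only if $\alpha\ge1/4$.
\end{corollary}

\subsection{Global Convergence Analysis}

More smoothness repairs the local statement, but it does not give a global one.

\begin{theorem}[Failure of Global Convergence]\label{th:global}
Let $N\ge2$, $n\ge2$, $\rho>0$ and $0<\mu<L$. There are costs $f_i\in C^\infty(\mathbb R^n)$ with Lipschitz continuous Hessians and $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$, and initial data with $\lambda_i^{[0]}=\lambda_i^*$, from which \eqref{eq:alg} diverges.
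\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:div}.\hfill$\blacksquare$

\begin{remark}[Initialization and Damping]
The initial $z$ and $\lambda_i$ act only through $\rho z^{[0]}-\lambda_i^{[0]}$. So in Theorem~\ref{th:div} one may require $z^{[0]}=x_i^{[0]}$ instead of $\lambda_i^{[0]}=\lambda_i^*$. The proof also applies to the exact initial matrices $B_i^{[0]}=A$. Finally, the damping in \cite[Algorithm~2]{DW} acts only when $y^\top s\le\frac15s^\top Bs$. If $\rho I\prec5A$, this never happens on our trajectories, so the damped method with an update at every iteration diverges too.
\end{remark}

\begin{remark}[Scope of the Lower Bounds]
The costs in Theorems~\ref{th:div} and~\ref{th:global} depend on $\rho$, and we do not match the constants $\Gamma_0$ and $\Gamma_1$. The trajectories are finely tuned. With Hessian variation $\eps$, they pass within $\exp(-\Theta(\eps^{-4}\ln^2(1/\eps)))$ of the solution before escaping. They limit what can be proved about \eqref{eq:alg} and do not describe its typical numerical behavior.
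\end{remark}

\section{Construction of Divergent Trajectories}\label{sec:con}

We first reduce \eqref{eq:alg} to a planar recursion in which the gradients can be chosen. We then give two maneuvers: a \emph{cycle}, which makes the BFGS matrices more singular, and a \emph{jump}, which exploits this.

\subsection{Reduction to a Planar Recursion}

Fix $A$, $\rho$ and $N$ as in Theorem~\ref{th:div}. Multiply $x_i,z$ by $A^{1/2}$ and $g_i,\lambda_i$ by $A^{-1/2}$, and replace $B_i$ by $A^{-1/2}B_iA^{-1/2}$. The BFGS update commutes with this change. The target Hessian becomes $I$, and $\rho I$ becomes $R=\rho A^{-1}$.

All vectors below lie in a plane spanned by two eigenvectors of $R$ with different eigenvalues. The matrices remain block diagonal with respect to this plane, so we treat them as $2\times2$. Choose an orthonormal basis $e_1,e_2$ of the plane with $R_{12}>0$, and put
\[
a=(I+R)e_1,\qquad M=(I+R)^{-1}R .
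\]

Split the agents into two groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, whose members behave identically. From now on $i\in\{1,2\}$ labels the groups. Let $\pi_i$ be their relative sizes and $\vartheta=\pi_1/\pi_2\in[1,2]$. A bar denotes the $\pi$-weighted average. Superscripts $-$ and $+$ mark the previous and the next iteration. In terms of $w_i=Rz^--\lambda_i^-$, iteration \eqref{eq:alg} reads
\begin{subequations}\label{eq:run}
\begin{align}
&g_i+Rx_i=w_i,\label{eq:split}\\
&B_i=\mathcal B(B_i^-,x_i-x_i^-,g_i-g_i^-),\quad r_i=B_ix_i-g_i,\\
&z=\bar B^{-1}\bar r,\qquad w_i^+=(B_i+R)z-r_i .
\end{align}
\end{subequations}
A \emph{run} is a solution of \eqref{eq:run} in which we choose how to split $w_i$ in \eqref{eq:split}. The costs are fitted afterwards.

Let $\eps>0$ be sufficiently small. The constants in $O(\cdot)$ and $\asymp$ depend only on $R$, and $o(\cdot)$ refers to $\eps\to0$. Every point that we construct satisfies
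\begin{equation}\label{eq:adm}
\|g_i-x_i\|=O(\eps)\|x_i\| ,
\end{equation}
and consecutive points differ in norm by a factor above two. Hence $\|y_i-s_i\|=O(\eps)\|s_i\|$, and all updates are well defined.

We measure the singularity of $B\succ0$ by the Schur complement $c(B)=\det B/B_{11}$. For a step parallel to $e_1+\alpha e_2$, \eqref{eq:bfgs} gives
\begin{equation}\label{eq:c}
\frac{c(B^+)}{c(B)}=\frac{1+(2\alpha B^+_{12}+\alpha^2B^+_{22})/B^+_{11}}{1+(2\alpha B_{12}+\alpha^2B_{22})/B_{11}} .
\end{equation}

To obtain prescribed vectors $w_1^+,w_2^+$, it suffices to set $z=R^{-1}\bar w^+$ and to achieve
\begin{equation}\label{eq:target}
B_ix_i-g_i=(B_i+R)z-w_i^+
\end{equation}
in each group separately. Indeed, averaging \eqref{eq:target} gives $\bar r=\bar Bz$. The first lemma solves \eqref{eq:target} near the $e_1$ axis. We drop the group index.

\begin{lemma}[Steering]\label{lem:steer}
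Let $x^-=X^-(e_1+\xi^-)$, $g^-=X^-(e_1+\phi^-)$ and $w=X(a+\upsilon)$, with nonzero scalars satisfying $|X/X^-|\notin[\frac12,2]$. Put $\theta=X^-/(X^--X)$. Let $B^-\succ0$ satisfy $\|B^-\|\le K$ and $B^-_{11}\ge1/K$. Suppose that $\xi^-$, $\phi^-$, $\upsilon$, $z/(\theta X)$ and $w^+/(\theta X)$ have norm at most $\delta$, where $\delta$ is small in terms of $K$ and $R$.

Then \eqref{eq:split} and \eqref{eq:target} have a solution $x=X(e_1+\xi)$, $g=X(e_1+\phi)$ with $\xi,\phi=O(\delta)$. With $D=\diag(1,c(B^-))$, it satisfies $B=D+O(\delta)$, $c(B)=(1+O(\delta))c(B^-)$, and
\begin{equation}\label{eq:lin}
\phi-D\xi=\phi^--D\xi^--\frac{(D+R)z-w^+}{\theta X}+O(\delta^2).
\end{equation}
The constants here may also depend on $K$.
\end{lemma}

\noindent\textbf{Proof:}
Equation \eqref{eq:split} says that $\phi=\upsilon-R\xi$. Moreover,
\begin{align*}
s&=(X-X^-)\big(e_1+\theta\xi^-+(1-\theta)\xi\big),\\
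y&=(X-X^-)\big(e_1+\theta\phi^-+(1-\theta)\phi\big),
\end{align*}
with $|\theta|,|1-\theta|\le2$. Since $\mathcal B(B^-,e_1,e_1)=D$, the updated matrix $B$ is continuous in $\xi$ on a fixed small ball and equals $D+O(\delta+\|\xi\|)$. The secant equation $Bs=y$ gives
\[
Bx-g=\theta X\big(B(\xi-\xi^-)-(\phi-\phi^-)\big).
\]
Therefore \eqref{eq:target} is equivalent to
\[
\xi=(B+R)^{-1}\Big(B\xi^-+\upsilon-\phi^-+\frac{(B+R)z-w^+}{\theta X}\Big).
\]
The right-hand side is continuous and $O(\delta)$ on that ball, so Brouwer's theorem gives a solution $\xi=O(\delta)$. Replacing $B$ by $D$ yields \eqref{eq:lin}. The estimate for $c(B)$ follows from \eqref{eq:c}.\hfill$\blacksquare$

In all our applications, $K$ depends only on $R$.

\subsection{Making the BFGS Matrices Singular}

A run is \emph{ready at level} $X$ if its latest points and matrices, and the resulting vectors $w_i^+$, satisfy for some scalar $X^-$:
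\begin{itemize}
\item $x_i=X^-(e_1+\xi_i)$ and $g_i=X^-(e_1+\phi_i)$, with $\|\xi_i\|,\|\phi_i\|\le\eps^{4/3}$;
\item $\|B_i-\diag(1,c_i)\|\le\eps^{3/4}$, where $c_i=c(B_i)\le2+2\|R\|$;
\item $w_1^+=Xa$ and $w_2^+=-\vartheta Xa$, with $0<|X|\le3\eps|X^-|$.
\end{itemize}

\begin{lemma}[Cycle]\label{lem:cycle}
Let a run be ready at level $X$, and let $q\in[\eps/2,2\eps]$. The run can be continued by eight points satisfying \eqref{eq:adm}, the $k$th of norm $\asymp q^{k-1}|X|$, after which it is ready at a level $X'$ with $|X'|=(1+o(1))q^8|X|$. In the new state $\xi_i,\phi_i=O(\eps^2)$ and $X'/X^-\asymp\eps$. Each $\ln c_i$ has decreased by $2R_{12}\eps q+o(\eps^2)$.
\end{lemma}

\noindent\textbf{Proof:}
Number the latest point $0$ and the new points $1,\dots,8$. Fix $D_i=\diag(1,c_i)$ at its value at point $0$, and note that $a=(D_i+R)e_1$. We use Lemma~\ref{lem:steer} eight times, with $\delta=O(\eps)$ and $\theta=1+O(\eps)$, to obtain
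\[
w_i^{[k]}=X_i^{[k]}\big(a+\upsilon_i^{[k]}\big),\qquad k=2,\dots,9 .
\]
Here $X_1^{[1]}=X$, $X_1^{[k+1]}=q_kX_1^{[k]}$ and $\upsilon_i^{[1]}=\upsilon_i^{[9]}=0$. The ratios $q_k\asymp\eps$ and the other vectors $\upsilon_i^{[k]}=O(\eps)$ are chosen below. An index $k$ has type $+$ if $X_2^{[k]}=X_1^{[k]}$, and type $-$ if $X_2^{[k]}=-\vartheta X_1^{[k]}$. The indices $1,\dots,9$ receive the types
\[
-,\ -,\ +,\ +,\ -,\ -,\ +,\ +,\ - .
\]
All the new matrices equal $D_i+O(\eps)$, so \eqref{eq:lin} holds throughout with the fixed $D_i$.

\emph{Return to a ready state.}
Put $\beta_i=-(D_i+R)^{-1}(\phi_i-D_i\xi_i)$. Since $\upsilon_i=\phi_i+R\xi_i$ at the new points,
\begin{equation}\label{eq:xi}
\xi_i^{[k]}=\beta_i^{[k]}+(D_i+R)^{-1}\upsilon_i^{[k]} .
\end{equation}
Substituting $z=R^{-1}\bar w^+$ in \eqref{eq:lin} gives
\[
\beta_i^{[k]}-\beta_i^{[k-1]}=\frac{\bar X^{[k+1]}R^{-1}a-X_i^{[k+1]}e_1}{X_i^{[k]}}+O(\eps^2).
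\]
We have $\bar X=X_1$ for type $+$ and $\bar X=0$ for type $-$. Let $b=R^{-1}e_1=R^{-1}a-e_1$. The pair $(\beta_1,\beta_2)\in\mathbb R^4$ therefore changes by $q_kV_k+O(\eps^2)$, where
\begin{align*}
V_1=V_5&=-(e_1,e_1),& V_2=V_6&=(b,-b/\vartheta),\\
V_3=V_7&=(b,b),& V_4=V_8&=-(e_1,-\vartheta e_1).
\end{align*}
Because $R_{12}\ne0$, the vectors $b$ and $e_1$ are independent. So $V_1,\dots,V_4$ is a basis, uniformly in $\vartheta\in[1,2]$.

Define the prediction $\hat\beta^{[k]}=\beta^{[0]}+\sum_{l\le k}q_lV_l$, which equals $\beta^{[k]}+O(\eps^2)$. Take $q_5=\dots=q_8=-q$. Since $\beta^{[0]}=O(\eps^{4/3})$, there are $q_1,\dots,q_4=q+O(\eps^{4/3})$ with $\hat\beta^{[8]}=0$. For $2\le k\le8$, take
\[
\upsilon_i^{[k]}=\big(\eps_k-e_2^\top\hat\beta_i^{[k]}\big)(D_i+R)e_2,
\]
where $\eps_5=\eps$ and $\eps_k=0$ otherwise. Then $\upsilon_i^{[8]}=0$, and \eqref{eq:xi} gives $\xi_i^{[8]},\phi_i^{[8]}=O(\eps^2)$. This proves all claims except those about $c_i$.

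\emph{Change of $c_i$.}
Drop the group index. The step from point $k$ to point $k+1$ has slope $\alpha_k=e_2^\top\xi^{[k]}+O(\eps^2)$. By \eqref{eq:xi}, $\alpha_5=\eps+O(\eps^2)$. All other slopes are $O(\eps^{4/3})$; for $k=1$ this holds because $V_1$ has no $e_2$ components. By \eqref{eq:c}, each of these other steps changes $\ln c$ by $O(\eps^{4/3}\eps^{3/4})=o(\eps^2)$.

For the remaining step, the secant equation gives
\[
B^{[k+1]}e_1=e_1+\phi^{[k]}-D\xi^{[k]}+O(\eps^2).
\]
Hence
\begin{align*}
B_{12}^{[6]}-B_{12}^{[5]}&=-e_2^\top(D+R)(\beta^{[5]}-\beta^{[4]})+O(\eps^2)\\
&=q_5\,e_2^\top a+O(\eps^2)=-qR_{12}+O(\eps^2).
\end{align*}
By \eqref{eq:c}, this step changes $\ln c$ by
\[
2\alpha_5\big(B_{12}^{[6]}-B_{12}^{[5]}\big)+O(\eps^3)=-2R_{12}\eps q+O(\eps^3).
\]
In particular $c_i$ decreases, so its upper bound is preserved.\hfill$\blacksquare$

The estimates in Lemma~\ref{lem:cycle} are uniform as $c_i\to0$. Repeated cycles therefore drive the determinants to zero geometrically.

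\subsection{Jumping Away from the Solution}

The next lemma describes the consensus QP when both matrices are nearly singular with nearly the same null vector.

\begin{lemma}[Nearly Singular QP]\label{lem:qp}
Let $B_i$ result from updates with $\|y_i-s_i\|=O(\eps)\|s_i\|$, and let $\max_i\det B_i\asymp c$, where $0<c\le\eps$. Suppose that the lines spanned by $y_1$ and $y_2$ make an angle of at most $\nu$, where $c\le\nu\le\sqrt c$. Let $v$ be a unit vector orthogonal to $y_1$. Then $B_i=I-vv^\top+o(1)$, and for some $h\asymp1/c$,
\begin{equation}\label{eq:qp}
w_i^+=-h\big((v^\top\bar g)Rv+O(\nu\sigma)\big).
\end{equation}
Here $(x_i,g_i)$ may be taken at the start or at the end of the last step, and $\sigma=\max_i(\|x_i\|+\|g_i\|)$.
\end{lemma}

\noindent\textbf{Proof:}
We have $B_i=y_iy_i^\top/(y_i^\top s_i)+Q_i$ with $Q_i\succeq0$ and $Q_is_i=0$. In the plane this implies $\det B_i=(\tr Q_i)\,y_i^\top s_i/\|s_i\|^2$, so $Q_i=O(c)$. In the orthonormal basis $(y_1/\|y_1\|,v)$,
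\[
B_i=\begin{pmatrix}1+O(\eps)&O(\nu)\\O(\nu)&O(c)\end{pmatrix}.
\]
Thus $\det\bar B=O(c)$, while $\det\bar B\ge\pi_i^2\det B_i$ for both $i$. It follows that $\bar B^{-1}=h(vv^\top+O(\nu))$ with $h\asymp1/c$.

By the secant equation, $r_i=B_ix_i-g_i$ is the same at both ends of the step. Hence $r_i=O(\sigma)$ and $v^\top r_i=-v^\top g_i+O(\nu\sigma)$, which gives
\[
z=-h\big((v^\top\bar g)v+O(\nu\sigma)\big).
\]
Since $B_iv=O(\nu)$ and $h\nu$ is bounded below, both $B_iz$ and $r_i$ are $O(h\nu\sigma)$. This proves \eqref{eq:qp}.\hfill$\blacksquare$

Let $m=Me_2/\|Me_2\|$, and let $m^\perp$ be a unit normal to $m$. We have $M_{22}>0$ and $M_{12}=R_{12}/\det(I+R)>0$. So both components of $m$ are nonzero, and $\gamma=-4\ln m_1>0$. Also $e_2^\top Mm^\perp=0$, so
\begin{equation}\label{eq:mperp}
Mm^\perp\parallel e_1,\qquad Rm^\perp\parallel a .
\end{equation}

\begin{lemma}[Jump]\label{lem:jump}
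Suppose that a run has just completed a cycle, is ready at level $X$, and has $c:=\max(c_1,c_2)\le\eps^{20}$. Let $\chi\in[\eps^2,\eps]$ and $0<|X'|\le\eps^3\chi|X|/c$. The run can be continued by four points satisfying \eqref{eq:adm}, with norms respectively
\[
\asymp|X|,\quad\asymp\frac{\chi|X|}{c},\quad\asymp\frac{\eps^{3/2}\chi|X|}{c},\quad\asymp\frac{\eps^{3/2}\chi|X|}{c^2},
\]
after which it is ready at level $X'$. Each $\ln c_i$ has increased by $\gamma+o(1)$.
\end{lemma}

\noindent\textbf{Proof:}
Number the new points $1,\dots,4$.

\emph{Point 1: alignment.}
Put $G=\chi X(m+\eps^{3/2}e_1)$ and choose
\[
g_1^{[1]}=X(e_1+te_2)+G,\qquad g_2^{[1]}=-\vartheta X(e_1+te_2)+G .
\]
Then $\bar g^{[1]}=G$. Let $q'=X/X^-\asymp\eps$. By Lemma~\ref{lem:cycle}, the vectors $-y_1/X^-$ and $-y_2/X^-$ have first components $1+O(\eps)$, and second components $O(\eps^2)-q't$ and $O(\eps^2)+\vartheta q't$. The $O(\cdot)$ terms do not depend on $t$. So some $t=O(\eps)$ makes $y_1$ and $y_2$ exactly parallel, with slope $O(\eps^2)$. The points $x_i^{[1]}=R^{-1}(w_i-g_i^{[1]})$ satisfy \eqref{eq:adm}, and $\det B_i^{[1]}=(1+o(1))c_i$.

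\emph{Point 2.}
At points 2 and 3 we choose $g_i=x_i$, that is, $x_i=(I+R)^{-1}w_i$. Lemma~\ref{lem:qp}, with $\nu=c$ and $v=e_2+O(\eps^2)$, gives
\[
x_i^{[2]}=-h\big((v^\top G)Mv+O(c|X|)\big),\qquad v^\top G\asymp\chi X .
\]
So these points have norm $\asymp\chi|X|/c$, are parallel to $m$ up to an angle $O(\eps^2)$, and differ from each other by $O(|X|)$. By \eqref{eq:bfgs}, the update multiplies both determinants by $m_1^{-2}+o(1)$.

\emph{Point 3.}
Now $y_1$ and $y_2$ make an angle $O(c/\chi)$. Apply Lemma~\ref{lem:qp} with $\nu=Cc\eps^{-2}$, $v=m^\perp+O(\eps^2)$ and the data at point 1. We have
\[
v^\top G=\chi X\big(\eps^{3/2}e_1^\top m^\perp+O(\eps^2)\big)\asymp\eps^{3/2}\chi X .
\]
The error term in \eqref{eq:qp} has relative size $O(c\eps^{-11/2})=O(\eps^2)$. By \eqref{eq:mperp},
\[
x_i^{[3]}=X_3\big(e_1+O(\eps^2)\big),\qquad X_3\asymp\eps^{3/2}\chi X/c,
\]
and $x_1^{[3]}-x_2^{[3]}=O(\eps^{-2}|X|)$. The step is parallel to $m$ up to an angle $O(\eps^{3/2})$. It multiplies the determinants by $1+o(1)$.

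\emph{Point 4: return to a ready state.}
The new vectors $y_1,y_2$ have norm $\asymp\chi|X|/c$ and differ by $O(\eps^{-2}|X|)$. Apply Lemma~\ref{lem:qp} with $\nu=Cc\eps^{-4}\le\sqrt c$, $v=m^\perp+O(\eps^{3/2})$ and the data at point 3. Since $v^\top\bar g^{[3]}\asymp X_3$, \eqref{eq:mperp} gives
\[
w_i^{[4]}=X_4\big(a+O(\eps^{3/2})\big),\qquad X_4\asymp X_3/c .
\]
The same lemma gives $B_i^{[3]}=mm^\top+o(1)$. Hence $c(B_i^{[3]})=(m_1^{-4}+o(1))c_i$.

Finally, apply Lemma~\ref{lem:steer} with $X^-=X_3$, $X=X_4$ and the targets $w_1^+=X'a$, $w_2^+=-\vartheta X'a$, for which $z=0$. Here $\theta X_4\asymp X_3$ and $X'/X_3=O(\eps^{3/2})$, so $\delta=O(\eps^{3/2})$. The resulting state is ready at level $X'$, and $c(B_i^{[4]})=(m_1^{-4}+o(1))c_i$.\hfill$\blacksquare$

\section{Conclusion}\label{sec:end}

Continuity of the Hessians does not make second-order C-ALADIN locally convergent, even for strongly convex costs. With at least two agents and two variables, the modulus \eqref{eq:omega} separates convergence from divergence up to a constant factor. In particular, H\"older continuous Hessians suffice for local R-superlinear convergence from the standard initial matrices. No condition number above one guarantees global convergence. The critical value of $\Gamma$, and the threshold when all $A_i$ are multiples of the identity, are left open.

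\appendices

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

Translate $z^*$ to $0$, subtract $\nabla f_i(0)^\top x$ from $f_i$, and subtract $\lambda_i^*$ from $\lambda_i$. This leaves \eqref{eq:alg} unchanged, so we may assume $\nabla f_i(0)=0$. Constants in this appendix depend only on $\rho$ and the $A_i$.

Let $E_k=\max_i\|x_i^{[k]}\|$. Let $\eps_k$ be the maximum of $\|\nabla^2f_i(x)-A_i\|$ over all $i$ and $\|x\|\le\max(E_k,E_{k+1})$. Testing the optimality condition of \eqref{eq:nlp} against the point $0$ gives
\begin{equation}\label{eq:prox}
\|x_i^{[k+1]}\|\le\|z^{[k]}\|+\|\lambda_i^{[k]}\|/\rho .
\end{equation}
Steps 1 and 2 assume that the subproblem solutions are interior and that the $\eps_k$ are below a small constant. Step 3 verifies this.

\emph{Step 1: the potential.}
Following \cite{BN}, define
\begin{align*}
\psi_i(B)&=\tr(A_i^{-1}B)-\ln\det(A_i^{-1}B)-n\ge0,\\
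d_i(s,y)&=\frac{y^\top A_i^{-1}y}{y^\top s}-1-\ln\frac{y^\top s}{s^\top A_is},
\end{align*}
with $d_i(0,0)=0$. The update formula and \eqref{eq:bfgs} give
\[
\psi_i(B^+)=\psi_i(B)+d_i(s,y)-d_i(s,Bs).
\]
Write $y=tA_is+p$ with $p^\top s=0$. Then
\[
d_i(s,y)=t-1-\ln t+\frac{p^\top A_i^{-1}p}{t\,s^\top A_is}\ge0 .
\]
Consequently $\|y-A_is\|\le\eps_k\|s\|$ implies $d_i(s,y)\le C\eps_k^2$. Conversely, $d_i(s,y)\le1$ implies $\|y-A_is\|^2\le Cd_i(s,y)\|s\|^2$. Put
\[
\Psi_k=\sum_i\psi_i(B_i^{[k]}),\qquad \Delta_k=\sum_id_i(s_i^{[k]},B_i^{[k]}s_i^{[k]}),
\]
and $S_k=1+\sum_{j=1}^k\eps_j^2$. Then $\Psi_{k+1}+\Delta_k\le\Psi_k+C\eps_k^2$. Since $\Psi_1\le C$, summation yields
\begin{equation}\label{eq:budget}
\max_{1\le j\le k+1}\Psi_j+\sum_{j=1}^k\Delta_j\le CS_k .
\end{equation}

\emph{Step 2: one iteration.}
Let $k\ge1$. The eigenvalues of $A_i^{-1}B_i^{[k]}$ lie in $[e^{-1-\Psi_k},2+2\Psi_k]$. So \eqref{eq:z}, \eqref{eq:lam} and \eqref{eq:prox} give
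\begin{equation}\label{eq:crude}
\mathcal E^{[k]}+E_{k+1}\le Ce^{C\Psi_k}E_k .
\end{equation}

For a sharper bound, put $u_i=x_i^{[k+1]}-z^{[k]}$. Stationarity in \eqref{eq:nlp} reads $g_i^{[k+1]}+\rho u_i=-\lambda_i^{[k]}$. Together with \eqref{eq:lam} and $\sum_i\lambda_i^{[k]}=0$, it gives
\begin{align*}
(B_i^{[k]}+\rho I)u_i&=B_i^{[k]}s_i^{[k]}-y_i^{[k]},\\
\textstyle\sum_ig_i^{[k+1]}&=\textstyle-\rho\sum_iu_i .
\end{align*}
If $\Delta_k\le1$, the first identity and Step 1 show that
\[
\|u_i\|\le C(\sqrt{\Delta_k}+\eps_k)(E_k+E_{k+1}).
\]
Since $g_i^{[k+1]}=A_i(z^{[k]}+u_i)+O(\eps_kE_{k+1})$, the second identity gives the same bound for $\|z^{[k]}\|$, and hence for $E_{k+1}$. Thus there is a constant $\Delta_*>0$ such that $\Delta_k\le\Delta_*$ implies $E_{k+1}\le C(\Delta_k+\eps_k^2)^{1/2}E_k$. If $\Delta_k>\Delta_*$, we use \eqref{eq:crude} instead. In both cases,
\[
E_{k+1}\le C(\Delta_k+\eps_k^2)^{1/2}e^{C\Delta_k\Psi_k}E_k .
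\]
Multiply these inequalities, and apply \eqref{eq:budget} and the arithmetic-geometric mean inequality. For a constant $C_1$, we obtain
\begin{equation}\label{eq:master}
E_{k+1}\le E_1\Big(\frac{C_1S_k}{k}\Big)^{k/2}e^{C_1S_k^2}.
\end{equation}

\emph{Step 3: induction.}
Let $\delta=\mathcal E^{[0]}$ be small, and put $\varrho_j=\sqrt\delta\,j^{-j/5}$ with $\varrho_0=\sqrt\delta$. We claim that $\max(E_j,E_{j+1})\le\varrho_j$ for all $j$. For $j=0$ this follows from \eqref{eq:prox}, which also gives $E_1\le C\delta$.

Assume the claim for $j\le k$. For small $\delta$, the corresponding subproblem solutions are interior, and $\Gamma<\Gamma_0$ gives $\eps_j\le\Gamma_0\,\omega(\varrho_j)$. These numbers are uniformly small, so Steps 1 and 2 apply. By \eqref{eq:omega}, $\omega(\varrho_j)^2\le C(\ln(j+1)/j)^{1/2}$ for $j\ge1$. Therefore
\[
S_k\le1+C\Gamma_0^2\sqrt{k\ln(k+1)} .
\]
Fix $\Gamma_0\le1$ so small that this implies $C_1S_k^2\le2C_1+\frac1{50}k\ln(k+1)$. The logarithm of the factor multiplying $E_1$ in \eqref{eq:master} is then at most $(-\frac14+\frac1{50}+o(1))k\ln k$ as $k\to\infty$. The factor $Ce^{C\Psi_{k+1}}$ in \eqref{eq:crude} contributes only $o(k\ln k)$. Since $\frac14-\frac1{50}>\frac15$,
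\[
\mathcal E^{[k+1]}+E_{k+2}\le C\delta\,(k+1)^{-(k+1)/5},
\]
with $C$ independent of $k$ and $\delta$. For $k=0$ this follows directly from \eqref{eq:crude}. If $C\delta\le\sqrt\delta$, the claim holds for $j=k+1$. The last display is the asserted rate.\hfill$\blacksquare$

\section{Proof of Theorems \ref{th:div} and \ref{th:global}}\label{app:div}

We build one divergent run for each $j\ge1$, keep all their points apart, and fit one cost per group to all of them. We use the coordinates and conventions of Section~\ref{sec:con}.

Every point $x_i$ will be assigned a \emph{nominal height}, from which $\ln\|x_i\|$ differs by at most a constant $K_0$ depending only on $R$. Put $K_1=2K_0+2$.

\emph{Step 1: the $j$th run.}
Let $\Pi=2^{j+2}K_1$. Choose $\eps=\eps_j$, below any prescribed bound, so that $\Lambda=\ln(1/\eps)$ is a positive multiple of $2\Pi$. Let $P$ be a multiple of $\Pi$ with
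\[
K_2\Lambda\eps^{-2}\le P\le2K_2\Lambda\eps^{-2},
\]
where the constant $K_2\ge1$ is fixed below. With $X_0=e^{-\Pi/4}$, start from
\[
x_i^{[0]}=g_i^{[0]}=X_0e_1,\quad z^{[0]}=\eps X_0R^{-1}a,\quad\lambda_i^{[0]}=0,
\]
and $B_i^{[0]}=R$. Then $w_i^{[1]}=\eps X_0a$. Lemma~\ref{lem:steer}, with $\delta=O(\eps^2)$, makes the run ready at level $\eps^3X_0$. The first two points have nominal heights $-\Pi/4$ and $-\Pi/4-\Lambda$, and the level has nominal height $-\Pi/4-3\Lambda$.

Now repeat the following: perform cycles until $c=\max(c_1,c_2)\le e^{-P}$, and then perform one jump. The first jump uses $\chi=\eps e^{-\Pi/2}$, and all later ones use $\chi=\eps$.

In a cycle starting at a level $X$ of nominal height $H$, take $q=\eps\exp((H-\ln|X|)/8)$. The eight points then have nominal heights $H,H-\Lambda,\dots,H-7\Lambda$. The new level is within $o(1)$ of its nominal height $H-8\Lambda$, so errors do not accumulate and $q\in[\eps/2,2\eps]$ always.

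Each cycle lowers $\ln c$ by an amount $\asymp\eps^2$, and each jump raises it by $\gamma+o(1)$. So $\ln c=-P+O(\eps^2)$ at the start of every jump. There are $\asymp P\eps^{-2}$ cycles before the first jump. The number $T_l$ of cycles after the $l$th jump satisfies $1\le T_l\le C\eps^{-2}$, with $C$ independent of $K_2$. Fix $K_2$ so that $(5+8T_l)\Lambda\le P/4$.

Let $H_l$ be the nominal height of the level at which the $l$th jump starts. Put $H_1'=H_1-\Pi/2$ and $H_l'=H_l$ for $l\ge2$. By Lemma~\ref{lem:jump}, the four points of this jump have nominal heights
\[
H_l,\quad H_l'+P-\Lambda,\quad H_l'+P-\tfrac52\Lambda,\quad H_l'+2P-\tfrac52\Lambda .
\]
We choose the new level as $X'=\exp(H_l'+P-\frac92\Lambda)$, which the lemma allows. Then $H_{l+1}=H_l'+P-(\frac92+8T_l)\Lambda$, so
\begin{equation}\label{eq:H}
H_l'+\tfrac34P\le H_{l+1}<H_l'+P-4\Lambda .
\end{equation}
The number of iterations between jumps is bounded. Hence $\|x_i^{[k]}\|\to\infty$ at least geometrically. Also $z^{[k]}$ is unbounded, because $Rz^{[k]}=\bar w^{[k+1]}$ has norm $\asymp\|x_1^{[k+1]}\|$ at the indices of type $+$. Finally, every point $p$ of the run satisfies
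\begin{equation}\label{eq:depth}
\ln(1/\|p\|)\le CP\Lambda\eps^{-2}\le C\Lambda^2\eps^{-4}.
\end{equation}

\emph{Step 2: separation.}
Up to and including point 1 of the first jump, the nominal heights strictly decrease and are congruent to $-\Pi/4$ modulo $\Pi$. All later ones are congruent to $\Pi/4$.

Points 2 and 3 of the $l$th jump, the following cycles, and point 1 of the next jump have strictly decreasing nominal heights in the interval
\[
J_l=[H_{l+1},\ H_l'+P-\Lambda].
\]
By \eqref{eq:H}, $J_{l+1}$ lies strictly above $J_l$. Again by \eqref{eq:H}, the height of point 4 satisfies
\[
H_{l+1}+P-\Lambda<H_l'+2P-\tfrac52\Lambda<H_{l+3},
\]
so it lies strictly between $J_{l+1}$ and $J_{l+2}$.

Thus the nominal heights of run $j$ are distinct odd multiples of $\Pi/4=2^jK_1$. These sets are disjoint for different $j$. It follows that any two points of the same group, from any runs, differ in norm by a factor of at least $e^{K_1-2K_0}=e^2$.

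\emph{Step 3: the costs.}
Fix a smooth $\varphi:\mathbb R^n\to\mathbb R$ that equals one near $0$ and is supported in the ball of radius $1/2$. For each point $p$ of group $i$, with assigned gradient $g_p$, put
\[
F_p(x)=\varphi\Big(\frac{x-p}{\|p\|}\Big)(g_p-p)^\top(x-p).
\]
Define $f_i(x)=\frac12\|x\|^2+\sum_pF_p(x)$. By Step 2, the supports are disjoint and locally finite away from $0$. Hence $\nabla f_i(p)=g_p$ at every such point. If $p$ belongs to run $j$, then \eqref{eq:adm} gives
\[
\|\nabla^lF_p\|\le C\eps_j\|p\|^{2-l},\qquad l=0,1,2,3 .
\]
Let $\ell=C\Lambda^2\eps_j^{-4}$ be the bound in \eqref{eq:depth}, with $C\ge1$. Then $\ln\ell\ge4\Lambda$, and
\[
\omega(\|p\|)\ge\omega(e^{-\ell})\ge\frac{(4\Lambda)^{1/2}}{(C\Lambda^2\eps_j^{-4})^{1/4}}=\frac{2\eps_j}{C^{1/4}} .
\]
This is where the form of \eqref{eq:omega} is used. It follows that $\|\nabla^lF_p(x)\|\le C\omega(\|x\|)\|x\|^{2-l}$ for $l\le2$. So $f_i$ is $C^2$ at the origin as well, with $\nabla f_i(0)=0$ and $\nabla^2f_i(0)=I$. The monotonicity properties of $\omega$ also give
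\begin{align*}
\|\nabla^2F_p(x)-\nabla^2F_p(x')\|&\le C\omega(\|p\|)\min\Big\{1,\frac{\|x-x'\|}{\|p\|}\Big\}\\
&\le C\omega(\|x-x'\|).
\end{align*}
At most two bumps contribute to $\nabla^2f_i(x)-\nabla^2f_i(x')$, so $f_i$ satisfies the same bound. Returning to the original coordinates changes only the constant, which proves property 2). Moreover, $\|\nabla^2f_i-I\|\le C\sup_j\eps_j$. Taking all $\eps_j$ small gives property 1) and strong convexity.

By strong convexity, \eqref{eq:split} with $g_i=\nabla f_i(x_i)$ determines the solution of \eqref{eq:nlp}. Algorithm \eqref{eq:alg} therefore reproduces each run from its initial data. These data tend to zero as $j\to\infty$, which proves property 3) and Theorem~\ref{th:div}.

For Theorem~\ref{th:global}, choose $A$ with eigenvalues in $(\mu,L)$, not all equal, and use only the run $j=1$ with $\eps_1$ small. Its points stay away from the origin. The sum defining $f_i$ is then locally finite on $\mathbb R^n$, so $f_i$ is $C^\infty$ and has a bounded third derivative. In the original coordinates its Hessian stays between $\mu I$ and $LI$.\hfill$\blacksquare$

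\end{document}
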